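\documentclass[a4paper,10pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dw}{\operatorname{dist}_{\mathrm{w}}}

\title[On the converse of the condition number theorem]{On the converse of the condition number theorem for tensor rank decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Breiding and Vannieuwenhoven proved that the geometric condition number $\kappa$ of a tensor rank decomposition is at least the inverse of its weighted distance to the ill-posed decompositions. They suggested that the reverse inequality might hold locally, up to a constant. We show that it does not, and we determine how badly it fails. For decompositions with $r\ge2$ terms of real tensors of fixed order $d\ge 3$ with three dimensions at least $r$, the optimal exponent $\lambda$ in a bound $\kappa\le C\dist^{-\lambda}$ is $2^{\Theta(r^2)}$. For $r\times r\times r$ tensors it is thus exponential in the number of parameters of the decomposition. The lower bound has two ingredients. First, the ill-posed locus for $O(M)$ terms locally simulates any system of boundedly many additions and multiplications of $M\times M$ matrices. Second, one such system carries out on the order of $M^2$ successive squarings. It also follows that every germ of a real algebraic set defined over $\mathbb{Q}$ is a retract of a germ of an ill-posed locus.
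\end{abstract}
\maketitle

{\small\noindent{\bf Keywords} tensor rank decomposition; condition number; distance to ill-posedness; \L ojasiewicz exponent; Terracini locus; universality

\noindent{\bf Subject class} Primary 15A69, 65F35; Secondary 14P10, 14N07, 14B05}

\section{Introduction}

A \emph{tensor rank decomposition} writes an array $\mathfrak{A}\in\R^{n_1\times\cdots\times n_d}$ as a shortest possible sum
\[
\mathfrak{A}=\mathfrak{A}_1+\cdots+\mathfrak{A}_r,\qquad \mathfrak{A}_i=a_i^1\otimes\cdots\otimes a_i^d .
\]
In applications it is the summands that carry information, so one needs to know how strongly they react to errors in $\mathfrak{A}$. Let $\cS$ be the manifold of rank-$1$ tensors. The \emph{Terracini map} of a tuple $\p=(\mathfrak{A}_1,\dots,\mathfrak{A}_r)$ is
\[
T_\p:\mathrm{T}_{\mathfrak{A}_1}\cS\times\cdots\times\mathrm{T}_{\mathfrak{A}_r}\cS\to\R^{n_1\times\cdots\times n_d},\qquad (u_1,\dots,u_r)\mapsto u_1+\cdots+u_r .
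\]
By \cite[Theorem 1.1]{BVjoin}, the \emph{geometric condition number} of $\p$ is
\[
\kappa(\p)=1/\varsigma(\p),\qquad\text{where}\quad\varsigma(\p)=\min_{\|u\|=1}\|T_\p u\|
\]
and the norms are Euclidean. It depends only on the lines spanned by the $\mathfrak{A}_i$, so we regard $\p$ as a point of the compact manifold $(\mathbb{P}\cS)^{\times r}$. The tuples with $\varsigma(\p)=0$ form the \emph{ill-posed locus} $\Sigma$.

Many condition numbers are comparable to an inverse distance to ill-posedness \cite{Demmel}. Such statements are known as condition number theorems. Breiding and Vannieuwenhoven \cite[Theorem 1.3]{BV} established one half of such a theorem: for a weighted Fubini--Study distance $\dw$,
\begin{equation}\label{cnt}
\kappa(\p)\ge \frac{1}{\dw(\p,\Sigma)}.
\end{equation}
On the basis of experiments they suggested that, close to $\Sigma$, the reverse inequality could hold up to a constant \cite[Section 5.1]{BV}. They also singled out a local converse as the missing step towards upper bounds on the average condition number \cite[Section 6]{BV}.

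This article asks how much of a converse there is. For a given format and $r\ge 2$, let $\lambda(n_1,\dots,n_d;r)$ be the infimum of the exponents $L>0$ for which there is a constant $C$ with
\begin{equation}\label{converse}
\kappa(\p)\le \frac{C}{\dw(\p,\Sigma)^{L}}\qquad\text{for all }\p\notin\Sigma .
\end{equation}
The constant may depend on the format, on $r$ and on $L$. By compactness, a converse of \eqref{cnt} near every point of $\Sigma$ would give \eqref{converse} with $L=1$. Our main result is the following.

\begin{thm}\label{main}
There is an absolute constant $c>0$ such that, for all $d\ge3$, $r\ge2$ and $n_1,\dots,n_d\ge2$ with $n_1,n_2,n_3\ge r$,
\[
\max\{3,\,2^{cr^2}\}\;\le\;\lambda(n_1,\dots,n_d;r)\;\le\;(6d)^{4dr^2}.
\]
The lower bound is local. There are a smooth curve $\p(t)$ with $\p(0)\in\Sigma$, a constant $c'>0$ and an exponent $L\ge\max\{3,2^{cr^2}\}$ such that
\[
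\dw(\p(t),\Sigma)\ge c't\qquad\text{and}\qquad\kappa(\p(t))\ge c't^{-L}\qquad\text{for all small }t>0.
\]
\end{thm}

The upper bound follows from the effective \L ojasiewicz inequality of Kurdyka and Spodzieja \cite{KS}, which uses only the degree and the number of variables. The new part is the lower bound. It says that this general estimate has the correct form: nothing in the geometry of rank-$1$ tensors improves it by more than a constant factor in $\log\lambda$. Requiring identifiability does not help either. The tuples whose first three factor matrices $[a_1^k\ \cdots\ a_r^k]$ have rank $r$ are unique shortest decompositions \cite{Kruskal}. They are dense in the formats of Theorem \ref{main}, so restricting \eqref{converse} to them does not change $\lambda$.

The experiments of \cite{BV} approach $\Sigma$ at tuples for which two factor matrices have rank $r$. Their outcome is explained by the next observation.

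\begin{prop}\label{positive}
Let $d=3$, and let $\p_0\in\Sigma$ have two factor matrices of rank $r$. Then \eqref{converse} holds with $L=1$ in a neighborhood of $\p_0$.
\end{prop}

The growth of $\kappa$ when two summands collide was studied by Beltr\'an, Breiding and Vannieuwenhoven \cite{BBV}, and the bound $\lambda\ge3$ comes from this familiar degeneration. We know of no earlier lower bound on $\lambda$ that grows with $r$. In algebraic geometry, $\Sigma$ is essentially the \emph{Terracini locus} of the Segre variety \cite{BC}. It has been described for three points \cite{BBS}, and the first nonempty Terracini loci of related varieties are studied in \cite{GSTT}. Shitov \cite{Shitov} and Schaefer and \v{S}tefankovi\v{c} \cite{SS} encode polynomial equations in the decompositions of a prescribed tensor. In our setting no tensor is prescribed. Every coordinate of every summand may move, and ill-posedness alone has to enforce all of the equations.

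\subsection*{Statement of the technical contributions}
A \emph{partial permutation matrix} is a $0/1$ matrix with at most one $1$ in each row and each column. A \emph{matrix system} of \emph{size} $M$ and \emph{length} $K$ has at most $K$ unknown real $M\times M$ matrices and at most $K$ equations. Each equation has one of the forms
\[
C=A+B,\qquad C=AB,\qquad C=P,
\]
where $A,B,C$ are unknowns and $P$ is a given partial permutation matrix. The \emph{residual} $\operatorname{res}(z)$ of an assignment $z$ is the sum, over the equations, of the norm of the difference of the two sides. The first technical result says that ill-posed loci simulate matrix systems, at a cost linear in $M$.

\begin{thm}\label{simulation}
There is an absolute constant $C_0$ with the following property. Let $z_0$ solve a matrix system of size $M$ and length $K$, and let $r\ge C_0KM$. Then there are an $r$-tuple $\p_0\in\Sigma$ in $\R^{r\times r\times r}$, a smooth map $\iota$ from assignments near $z_0$ to tuples with $\iota(z_0)=\p_0$, and a smooth map $\varpi$ from tuples near $\p_0$ to assignments, such that
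\[
\varpi\circ\iota=\mathrm{id},\qquad \varsigma(\iota(z))=O(\operatorname{res}(z)),\qquad \varpi(\p)\text{ is a solution whenever }\p\in\Sigma .
\]
\end{thm}

For $M=1$ we obtain a universality statement in the spirit of Mn\"ev \cite{Mnev} and Vakil \cite{Vakil}. Like Jelisiejew's theorem on Hilbert schemes \cite{Jel}, it holds up to retraction.

\begin{cor}\label{universal}
Let $\cZ\subset\R^k$ be the zero set of polynomials with rational coefficients, and let $z_0\in\cZ$. For all large $r$, the germ $(\cZ,z_0)$ is a retract of a germ of the ill-posed locus of $r$-tuples in $\R^{r\times r\times r}$. Both the inclusion and the retraction are restrictions of smooth maps.
\end{cor}

The classical source of large \L ojasiewicz exponents is a chain of equations $x_{i+1}=x_i^2$; see, e.g., \cite{Kollar}. Inserting it into Theorem \ref{simulation} gives only $\lambda\ge2^{cr}$. To match the upper bound, a bounded number of matrix products must do the work of $M^2$ successive squarings, up to a constant factor. This is the second technical result.

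\begin{thm}\label{system}
There is an absolute constant $K$ with the following property. For every $n\ge3$ there are a matrix system of length $K$ and size at most $Kn$, and an analytic curve $z(t)$ starting at a solution, such that for small $t>0$ the distance from $z(t)$ to the solution set is at least a positive multiple of $t$, while
\[
\operatorname{res}(z(t))=O(t^L),\qquad L=(2^{n-1}+2)^n .
\]
\end{thm}

The search for such a system was prompted by Pierre's result \cite{Pierre} that the shortest word common to a fixed context-free language and an $n$-state automaton can have length $\exp\Theta(n^2/\log n)$. We do not use that result. Our construction relies on cancellation and loses no logarithm.

\subsection*{Structure of the article}
Section \ref{sec:prelim} fixes the notation. Section \ref{sec:exponent} deduces the main results from the two technical theorems. Theorem \ref{system} is proved in Section \ref{sec:system} and Theorem \ref{simulation} in Section \ref{sec:simulation}. Section \ref{sec:concl} contains the conclusions, and the appendix proves one auxiliary lemma.

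\section{Preliminaries and notation}\label{sec:prelim}

The tangent space to $\cS$ at $a^1\otimes\cdots\otimes a^d$ consists of the tensors $\sum_k a^1\otimes\cdots\otimes\dot a^k\otimes\cdots\otimes a^d$. Hence $\Sigma$ is invariant under invertible linear maps of the factors $\R^{n_k}$. The function $\varsigma$ is continuous, and it is invariant under orthogonal maps of the factors. The distance in \eqref{cnt} is
\[
\dw(\p,\p')^2=\sum_{i=1}^r\sum_{k=1}^d(\dim\cS-n_k)\,\theta_{ik}^2,
\]
where $\theta_{ik}$ is the angle between the lines spanned by the $k$th factors of the $i$th summands. It is a Riemannian distance, and the weights will only affect constants.

Constants in local estimates may depend on all the data of the germ under consideration. Constants that count equations or dimensions are absolute. We write $\mathbf 1$ for the all-ones vector.

\begin{dfn}
A \emph{germ} is a triple $G=(\mathcal M,z_0,\phi)$ consisting of a Riemannian manifold, a point, and a continuous function $\phi\ge0$ with $\phi(z_0)=0$. Let $\cZ=\phi^{-1}(0)$.
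\begin{enumerate}
\item $G$ is \emph{$L$-flat} if there are $c'>0$ and a smooth curve $z(t)$ with $z(0)=z_0$ such that $\dist(z(t),\cZ)\ge c't$ and $\phi(z(t))=O(t^L)$ for small $t>0$.
\item $G$ is a \emph{retract} of $G'=(\mathcal M',z_0',\phi')$ if there are smooth map germs $\iota:(\mathcal M,z_0)\to(\mathcal M',z_0')$ and $\varpi:(\mathcal M',z_0')\to(\mathcal M,z_0)$ with $\varpi\circ\iota=\mathrm{id}$, $\phi'\circ\iota=O(\phi)$ and $\varpi(\cZ')\subset\cZ$.
\end{enumerate}
\end{dfn}

Being a retract is transitive. For matrix systems we take $\phi=\operatorname{res}$, and for tuples we take $\phi=\varsigma$.

\begin{lemma}\label{transfer}
If $G$ is $L$-flat and is a retract of $G'$, then $G'$ is $L$-flat.
\end{lemma}
\begin{proof}
Put $y(t)=\iota(z(t))$, so that $\phi'(y(t))=O(t^L)$. A point $y^*\in\cZ'$ nearest to $y(t)$ is within $O(t)$ of $z_0'$, so $\varpi(y^*)$ is defined and lies in $\cZ$. Since $\varpi$ is locally Lipschitz,
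\[
c't\le\dist(\varpi(y(t)),\varpi(y^*))=O(\dist(y(t),\cZ')).\qedhere
\]
\end{proof}

The next lemma lets us enlarge the format; compare \cite{DBV}. Dimensions equal to $1$ are allowed, so it also lets us increase the order.

\begin{lemma}\label{formats}
Let $1\le n_k'\le n_k$ for all $k$. The germ at an ill-posed tuple in $\R^{n_1'\times\cdots\times n_d'}$ is a retract of the germ at the same tuple in $\R^{n_1\times\cdots\times n_d}$.
\end{lemma}
\begin{proof}
Let $\iota$ pad the factors with zeros and let $\varpi$ delete the additional coordinates. Clearly $\varpi\circ\iota=\mathrm{id}$ and $\varsigma\circ\iota\le\varsigma$. Suppose that $\varpi(\p)$, with factors $a_i^k$, is well-posed. We show that $\p$ is well-posed.

For each $k$ the $r$ tensors $\bigotimes_{l\ne k}a_i^l$ are linearly independent. Otherwise, inserting a nonzero vector as the $k$th factor of a relation would give a kernel vector of $T_{\varpi(\p)}$. The map $T_{\iota\varpi(\p)}$ is the direct sum of $T_{\varpi(\p)}$ and, for each additional coordinate of each factor $k$, the matrix with these $r$ tensors as columns. So $\iota\varpi(\p)$ is well-posed. Multiplying the additional coordinates of $\p$ by $\epsilon\neq0$ does not affect ill-posedness, and the result tends to $\iota\varpi(\p)$ as $\epsilon\to0$. Since $\Sigma$ is closed, $\p\notin\Sigma$.
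\end{proof}

For the upper bound we use the following inequality from \cite{KS}; it is restated as $(\mathrm{KS}_2)$ in \cite{KSS}. If $F:\R^N\to\R^{N'}$ is a polynomial map of degree $d$ that has a zero, then for some $c'>0$
\begin{equation}\label{loj}
\|F(x)\|\ge c'\left(\frac{\dist(x,F^{-1}(0))}{1+\|x\|^2}\right)^{d(6d-3)^{N-1}}\qquad\text{for all }x\in\R^N .
\end{equation}

\section{The optimal exponent}\label{sec:exponent}

In this section we take Theorems \ref{simulation} and \ref{system} for granted.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Lower bound.} If a germ of tuples is $L$-flat, then $\lambda\ge L$. By Lemmata \ref{transfer} and \ref{formats}, it suffices to find such germs in $\R^{r\times r\times r}$.

Put $n=\lfloor r/(C_0K^2)\rfloor$. If $n\ge3$, Theorem \ref{system} provides an $L$-flat germ with $L\ge2^{n(n-1)}$, and Theorem \ref{simulation} makes it a retract of a germ of $r$-tuples. By Lemma \ref{transfer}, this settles all but finitely many $r$. After decreasing $c$, it remains to give a $3$-flat germ for every $r\ge2$.

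Let $\gamma(t)=(e_1+te_2)^{\otimes3}$ and $\p(t)=(\gamma(0),\gamma(t),e_3^{\otimes3},\dots,e_r^{\otimes3})$. The identity
\[
\bigl(2\gamma(0)+t\gamma'(0)\bigr)+\bigl(t\gamma'(t)-2\gamma(t)\bigr)=t^3e_2^{\otimes3}
\]
shows that $\varsigma(\p(t))=O(t^3)$. The factor matrices of $\p(t)$ have smallest singular value of order $t$. For a small $c'>0$, every tuple within distance $c't$ of $\p(t)$ therefore has invertible factor matrices. Such a tuple is equivalent to $(e_1^{\otimes3},\dots,e_r^{\otimes3})$, whose tangent spaces are mutually orthogonal, so it is well-posed.

\emph{Upper bound.} Put $n_k'=\min\{n_k,2r\}$. Consider variables $a_i^k,\dot a_i^k\in\R^{n_k'}$, which amount to $N\le4dr^2$ scalars. Let $F$ be the map of degree $d$ with components
\[
\sum_{i,k}a_i^1\otimes\cdots\otimes\dot a_i^k\otimes\cdots\otimes a_i^d,\qquad \|a_i^k\|^2-1,\qquad \langle a_i^k,\dot a_i^k\rangle\ \ (k\ge2),\qquad\sum_{i,k}\|\dot a_i^k\|^2-1 .
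\]
Where the last three groups vanish, $\dot a$ describes a unit vector in the domain of the Terracini map, and every unit vector arises in this way. The zeros of $F$ thus describe ill-posed tuples. There are zeros because $r\ge2$.

Given $\p$, describe it and a unit vector attaining $\varsigma(\p)$ in this manner. At most $2r$ vectors occur in each factor, so after orthogonal transformations they lie in $\R^{n_k'}$. We get a point $x$ with $\|x\|^2=dr+1$ and $\|F(x)\|=\varsigma(\p)$, and $\dw(\p,\Sigma)=O(\dist(x,F^{-1}(0)))$. Now apply \eqref{loj} and $d(6d-3)^{N-1}\le(6d)^{4dr^2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{positive}]
Suppose that the first two factor matrices have rank $r$. For $\p$ near $\p_0$, linear maps of uniformly bounded condition bring the summands to the form $e_i\otimes e_i\otimes c_i$ with $\|c_i\|=1$. This changes $\varsigma$ by a bounded factor. In orthonormal coordinates, the $i$th tangent vector is
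\[
e_i\otimes e_i\otimes\dot c_i+\sum_{j\ne i}x_{ij}\,e_j\otimes e_i\otimes c_i+\sum_{j\ne i}y_{ij}\,e_i\otimes e_j\otimes c_i .
\]
For distinct $i,j\le r$, the $(i,j)$ fiber of the sum of these vectors is $y_{ij}c_i+x_{ji}c_j$. The remaining unknowns are mapped isometrically to other fibers. Hence $\varsigma^2=\min_{i\ne j}(1-|\langle c_i,c_j\rangle|)$ for the transformed tuple. Replacing $c_j$ by $c_i$ in $\p$, for a minimizing pair, gives an ill-posed tuple at distance $O(\varsigma(\p))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{universal}]
Write the equations of $\cZ$ as equalities of polynomials with nonnegative integer coefficients. Introduce an unknown for each intermediate result in their evaluation. This gives a matrix system of size $1$ whose solution set is the graph of a polynomial map on $\cZ$. Apply Theorem \ref{simulation}.
\end{proof}

\section{Many squarings from few matrix equations}\label{sec:system}

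This section proves Theorem \ref{system}. Throughout, $n\ge3$ and indices start at $0$.

\subsection{A polynomial system}
Consider unknowns $u_{h,a}$ with $0\le h,a<n$, ordered lexicographically, and put $u_{h,a}=0$ for all other indices. We call $h$ the row of $u_{h,a}$. For $0\le h,a<n$ define
\[
f_{h,a}=\sum_{\substack{h'+h''=2h\\ a'+a''=2a}}4^{h'a''}u_{h',a'}u_{h'',a''}+g_{h,a},\qquad
g_{h,a}=\begin{cases}
u_{h,1},&a=0,\\
\sum_{\delta\in\mathbb Z}u_{h+3\delta,a+1}\,u_{h-\delta,0},&1\le a\le n-2,\\
u_{h+1,0},&a=n-1.
\end{cases}
\]
The shape of these polynomials is dictated by what matrix products can compute. They nevertheless behave like a chain of about $n^2$ squarings.

\begin{lemma}\label{poly}
The only zero of $f=(f_{h,a})$ is $u=0$. There is an analytic curve $u(t)$ with $u(0)=0$, $u_{0,0}(t)=t$ and $f(u(t))=O(t^L)$, where $L=(2^{n-1}+2)^n$.
\end{lemma}
\begin{proof}
Let $u\ne0$, and let $u_{h,a}$ be its last nonzero entry. Every monomial of $f_{h,a}$ other than $u_{h,a}^2$ contains a later unknown. Thus $f_{h,a}(u)=4^{ha}u_{h,a}^2\ne0$.

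For the curve, put $\beta=2^{n-1}+2$, $\omega_0=1$, and $\omega_a=1+2^{a-1}$ for $a\ge1$. Give $u_{h,a}$ the weight $w_{h,a}=\beta^h\omega_a$. We have
\[
\omega_1=2\omega_0,\qquad \omega_{a+1}+\omega_0=2\omega_a\quad(a\ge1),\qquad\beta=2\omega_{n-1}.
\]
A quadratic monomial with a factor from a row after $h$ has weight greater than $\beta^{h+1}\ge2w_{h,a}$. For $1\le e\le a$ we have $\omega_{a-e}+\omega_{a+e}>2\omega_a$, except when $a=e=1$. The exception is the monomial $u_{h,0}u_{h,2}$, which also occurs in $g_{h,1}$. Consequently, for $(h,a)\ne(n-1,n-1)$, the terms of least weight in $f_{h,a}$ have weight $2w_{h,a}$, and they are
\begin{equation}\label{initial}
4^{ha}u_{h,a}^2+b_{h,a}\cdot\begin{cases}u_{h,1},&a=0,\\ u_{h,a+1}u_{h,0},&1\le a\le n-2,\\ u_{h+1,0},&a=n-1,\end{cases}\qquad\text{with }b_{h,a}>0.
\end{equation}
Substitute $u_{h,a}=t^{w_{h,a}}v_{h,a}$ with $v_{0,0}=1$, and divide $f_{h,a}$ by $t^{2w_{h,a}}$. Omitting the last equation, we obtain $n^2-1$ polynomial equations in $t$ and the remaining $n^2-1$ unknowns $v_{h,a}$. At $t=0$ they are given by \eqref{initial}. They can be solved successively, with all $v_{h,a}$ real and nonzero, and the Jacobian in $v$ is triangular with nonzero diagonal. The implicit function theorem yields an analytic solution $v(t)$. The omitted polynomial is a constant multiple of $u_{n-1,n-1}^2=O(t^{\beta^n})$.
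\end{proof}

\subsection{Short linear spaces}
We use the matrices
\[
D=\operatorname{diag}(2^i),\qquad V=(2^{ij}),\qquad S=\sum_ie_ie_{i+1}^T,\qquad\text{which satisfy } SD=2DS .
\]
A \emph{coefficient} is a product of $O(1)$ matrices with $O(n)$ rows and columns, each of which is a partial permutation matrix or a leading, possibly rectangular, submatrix of $D$ or $V$. Consider a family, indexed by $n$, of linear spaces of tuples of matrices. We call it \emph{short} if it is obtained as follows: take $O(1)$ unknown matrices with $O(n)$ rows and columns, impose $O(1)$ equations $\sum_k\pm P_kX_kQ_k=0$ with $O(1)$ terms, where the $P_k,Q_k$ are coefficients and the $X_k$ are unknowns, and forget some of the unknowns. Transposes, and sums and intersections of boundedly many short spaces, are short.

\begin{lemma}\label{triangular}
For $k=O(n)$, the space of upper triangular $k\times k$ matrices is short.
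\end{lemma}
\begin{proof}
Define $J_0,J_1\in\R^{2k\times k}$ by $J_be_i=e_{2i+b}$. We claim that $X$ is upper triangular if and only if there are $k\times k$ matrices $W_0,W_1,W_2$ with
\begin{equation}\label{shuffle}
W:=\begin{bmatrix}W_0&W_2\\0&W_1\end{bmatrix}=J_0XJ_1^T+\Psi(W),\qquad \Psi(W):=J_0W_0J_0^T+J_1W_1J_1^T .
\end{equation}
Call $j-i$ the offset of the position $(i,j)$. The map $\Psi$ moves the entries of the two diagonal blocks to distinct positions and doubles their offsets. The term $J_0XJ_1^T$ places $X_{ij}$ at $(2i,2j+1)$, which has the odd offset $2(j-i)+1$.

Suppose that \eqref{shuffle} holds. A nonzero entry of $W$ with negative offset lies in a diagonal block, so it produces a nonzero entry of $W$ with twice that offset. This cannot go on forever. Hence $W$ is upper triangular, and so is $X$. Conversely, if $X$ is upper triangular, then $\Psi^s(J_0XJ_1^T)$ is supported on offsets at least $2^s$. The sum $W=\sum_{s\ge0}\Psi^s(J_0XJ_1^T)$ is then finite and solves \eqref{shuffle}.
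\end{proof}

Put $m=8n$. Intervals below are intervals of integers. For $I,J\subset[0,m)$ let
\[
\cX(I,J)=\operatorname{span}\{D^aS^k\mid a\in I,\ k\in J\}\subset\R^{m\times m}.
\]
The matrix $D^aS^k$ has the entry $2^{ai}$ at $(i,i+k)$ and zeros elsewhere. By Vandermonde's determinant, the $D^aS^k$ with $a,k<4n$ are linearly independent.

\begin{lemma}\label{box}
If $I,J\subset[0,m)$ are arithmetic progressions with step at most $4$, then $\cX(I,J)$ is short.
\end{lemma}
\begin{proof}
Let $\mathcal E_J$ be the space of $m\times2m$ matrices supported on offsets in $J$. This space is short. Indeed, the two bounds on the offset say that copies of the matrix, shifted down by $\min J$ and $\max J$ rows inside a $2m\times 2m$ matrix, are upper and lower triangular, respectively. The congruence condition on the offset is an equation $X=\sum_s\Pi_sX\Pi_s'$ with at most four terms, in which $\Pi_s$ and $\Pi_s'$ project onto residue classes of indices.

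Take $V$ of size $2m\times m$. We claim that $\cX(I,J)$ consists of the leading $m\times m$ blocks of those $X'\in\mathcal E_J$ for which some $X''\in\mathcal E_I$ satisfies $X'V=(X''V)^T$. After division by $2^{ib}$, the $(i,b)$ entry of this equation reads
\[
\sum_{k\in J}X'_{i,i+k}\,2^{kb}=\sum_{a\in I}X''_{b,b+a}\,2^{ai}\qquad(0\le i,b<m).
\]
The matrix $(2^{kb})_{b<m,\,k\in J}$ has a left inverse. Applying it gives $X'_{i,i+k}=\sum_{a\in I}x_{a,k}2^{ai}$ with $x_{a,k}$ independent of $i$, as required. Conversely, for such an $X'$ the choice $X''_{b,b+a}=\sum_{k\in J}x_{a,k}2^{kb}$ satisfies the equation.
\end{proof}

\subsection{Proof of Theorem \ref{system}}
To $u=(u_{h,a})$ we associate the $m\times m$ matrices
\begin{align*}
X&=\sum_{h,a}u_{h,a}D^aS^{2h},& Y&=\sum_h\sum_{a\ge2}u_{h,a}D^{2a-2}S^h,\\
T&=\sum_hu_{h,0}S^{3h},& Z&=\sum_h\bigl(u_{h,1}+u_{h+1,0}D^{2n-2}\bigr)S^{4h},
\end{align*}
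where $0\le h,a<n$. The matrix $X^2+YT+Z$ lies in $\cX([0,4n),[0,4n))$. Since $S^{2h'}D^{a''}=4^{h'a''}D^{a''}S^{2h'}$,
\begin{equation}\label{coeff}
\text{the coefficient of $D^{2a}S^{4h}$ in $X^2+YT+Z$ is $f_{h,a}(u)$}\qquad(0\le h,a<n).
\end{equation}
Let $\mathcal R$ be the span of all the other monomials $D^aS^k$ with $a,k<4n$. In each of them $a$ is odd, or $a\ge2n$, or $k$ is not divisible by $4$. So $\mathcal R$ is a sum of five spaces from Lemma \ref{box}, and it is short.

The space of quadruples $(X,Y,T,Z)$ is short as well. Let $E=\{0,2,\dots,2n-2\}$ and write
\[
X=X_0+DX_1+X_2,\qquad X_0,X_1\in\cX(\{0\},E),\quad X_2\in\cX([2,n),E).
\]
We have $(D^aS^{2h})_{2i,2j}=(D^{2a}S^h)_{i,j}$. Therefore $Y$ is characterized by
\[
Y\in\cX(\{2,4,\dots,2n-4\},[0,n)),\qquad (D^2Y)_{i,j}=(X_2)_{2i,2j}\quad(i,j<4n).
\]
Uniqueness follows from Vandermonde's determinant, as each relevant diagonal of this block has more than $3n$ entries. Next, the first row of an element of $\cX(\{a\},J)$ lists its coefficients. Hence $T$ is characterized by $T\in\cX(\{0\},[0,4n))$ and $e_0^TT=e_0^TX_0P$, where $P$ has its ones at the positions $(2h,3h)$, $h<n$. The two summands of $Z$ are characterized in the same way, using the first rows of $X_1$ and $X_0$.

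Take the linear equations that describe $(X,Y,T,Z)$ and a matrix $R\in\mathcal R$, and add the equation
\begin{equation}\label{nonlinear}
X^2+YT+Z=R .
\end{equation}
We convert these equations to a matrix system. Pad all matrices with zeros to a common size $M=O(n)$; the padding is expressed by multiplication with coordinate projections. Make the $M\times M$ matrices $D$ and $V$ unknowns. With $E_0=e_0e_0^T$, they are determined column by column by
\[
DE_0=E_0,\qquad DS^T=2S^TD,\qquad VE_0=S^TVE_0+E_0,\qquad VS^T=DVSS^T .
\]
Finally, move negative terms to the other side and introduce an unknown for every intermediate sum and product. The length of the resulting system is bounded by an absolute constant.

By \eqref{coeff} and Lemma \ref{poly}, every solution has $u=0$, and so $X=0$. Now insert the curve $u(t)$ of Lemma \ref{poly}, and let $R(t)$ be the component of $X^2+YT+Z$ in $\mathcal R$. The forgotten unknowns of a short space can be chosen to depend linearly on the retained ones. We obtain an analytic curve $z(t)$ that satisfies every equation except the final comparison in \eqref{nonlinear}. The error there is $\sum f_{h,a}(u(t))D^{2a}S^{4h}=O(t^L)$. The distance from $z(t)$ to the solution set is at least $\|X(t)\|$, which is at least a positive multiple of $u_{0,0}(t)=t$. \qed

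\section{Matrix equations inside the ill-posed locus}\label{sec:simulation}

We prove Theorem \ref{simulation} by passing through configurations of subspaces. An \emph{incidence structure} consists of a Euclidean space $W$, a finite nonempty set $Q$ with dimensions $1\le\rho_q\le\dim W$, and a relation $p\sim q$ between the \emph{points} $p\in Q$, meaning the elements with $\rho_p=1$, and the elements $q\in Q$. We require that $p\sim p$ for every point, and that every $q$ has a point with $p\sim q$. The \emph{cost} of the structure is $\dim W+\sum_q\rho_q$.

A \emph{configuration} is a family of subspaces $U_q\subset W$ of dimensions $\rho_q$, not necessarily distinct. Configurations form a product of Grassmannians, on which we use the function $\phi=\sum_{p\sim q}\sin\angle(U_p,U_q)$. Its zeros are the \emph{realizations}. Theorem \ref{simulation} is the composition of the next two propositions.

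\begin{prop}\label{staudt}
The germ at a solution of a matrix system of size $M$ and length $K$ is a retract of the germ at a realization of an incidence structure of cost $O(KM)$.
\end{prop}

\begin{prop}\label{tensors}
For every $r\ge10s$, the germ at a realization of an incidence structure of cost $s$ is a retract of the germ at an ill-posed $r$-tuple in $\R^{r\times r\times r}$.
\end{prop}

Proposition \ref{staudt} is a matrix version of von Staudt's classical constructions; compare \cite{Mnev,KPY}. We include a proof in order to control the cost and the residual.

\subsection{Proof of Proposition \ref{staudt}}
Let $W=(\R^M)^3$, with vectors $(v_1,v_2,v_3)$ and standard basis $e_j^1,e_j^2,e_j^3$. For a matrix $A$ define the $2M$-dimensional subspaces
\begin{align*}
H_1(A)&=\{v_2=Av_1\},&H_2(A)&=\{v_3=Av_2\},\\
H_3(A)&=\{v_3=Av_1\},&H_4(A)&=\{v_3=v_2+Av_1\}.
\end{align*}
We describe the configuration $\iota(z)$ of an assignment $z$ together with the required incidences.
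\begin{enumerate}
\item The \emph{frame} contains the points $e_j^k$ and the hyperplane $H=\{\mathbf1^T(v_1-v_2+v_3)=0\}$. It contains the points $e_j^2+e_j^3$, and the points $e_j^1+e_i^2$ for which $i=j$ or $P_{ij}=1$ for some constant $P$ of the system. Each such sum must lie in $H$, and in a plane that must also contain the two corresponding basis points. Finally, the frame contains $H_1(0)$, $H_1(I)$ and $H_2(I)$. Each of these must contain $2M$ frame points that span it.
\item For each unknown $A$ we include $H_1(A),\dots,H_4(A)$. They must contain, for all $j$, the points $e_j^3$, $e_j^1$, $e_j^2$ and $e_j^2+e_j^3$, respectively.
\item For an equation $C=P$, the space $H_1(C)$ must contain the frame points $(e_j,Pe_j,0)$.
\item For $C=AB$ we include the $M$ points $(e_j,Be_j,ABe_j)$, which must lie in $H_1(B)$, $H_2(A)$ and $H_3(C)$. For $C=A+B$ we include the $M$ points $(e_j,Be_j,(A+B)e_j)$, which must lie in $H_1(B)$, $H_4(A)$ and $H_3(C)$. We do this for the equations of the system, and also for $A=IA$, $A=AI$ and $A=A+0$ for each unknown $A$.
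\end{enumerate}
The cost is $O(KM)$, and $\phi(\iota(z))=O(\operatorname{res}(z))$.

Consider a configuration near $\iota(z_0)$. Choose smoothly a linear form that defines its hyperplane $H$. Represent its basis points $e_j^1,e_j^2,e_j^3$ by the vectors on which this form equals $1,-1,1$, and use these vectors as coordinates on $W$. The member in the place of $H_1(A)$ is then a graph $\{v_2=A'v_1+A''v_3\}$. Let $\varpi$ assign the value $A'$ to $A$. This map is smooth, and $\varpi\circ\iota=\mathrm{id}$.

Suppose that the configuration is a realization. By (1), its frame is the standard one in the new coordinates. By (2), the four members belonging to $A$ have the form $H_k(A_k)$ for some matrices $A_1=A',A_2,A_3,A_4$. In each group of $M$ points in (4), the $v_1$-components form a basis, because they are close to the $e_j$. These groups therefore force $C_3=A_2B_1$ and $C_3=A_4+B_1$, respectively. The three additional equations give $A_1=A_2=A_3=A_4$. Together with (3), this shows that $\varpi$ yields a solution. \qed

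\subsection{The tuple of a configuration}
We turn to Proposition \ref{tensors}. The idea is to build an identity among rank-$1$ tensors that holds when all incidences hold. In each of its terms we then replace one factor by a private basis vector, which turns the term into a tangent vector. The identity uses the following bases, constructed in the appendix.

\begin{lemma}\label{gadget}
Let $\rho\ge1$ and $N=2\rho+6$. There are mutually dual bases $\alpha_i=(\alpha_i^1,\alpha_i^2,\alpha_i^3)$ and $\gamma_i=(\gamma_i^1,\gamma_i^2,\gamma_i^3)$ of $\R^N=\R^\rho\oplus\R^3\oplus\R^{\rho+3}$ such that, for every $i$, we have $\alpha_i^2\ne0$, $\gamma_i^3\neq0$, and
\begin{equation}\label{G}
\sum_{k\ne i}\xi_k\,\alpha_k^2\otimes\gamma_k^3\in\alpha_i^2\otimes\R^{\rho+3}+\R^3\otimes\gamma_i^3\quad\Longrightarrow\quad\text{the $\xi_k$, $k\neq i$, are all equal.}
\end{equation}
\end{lemma}

Duality means that $\sum_i\alpha_i^k(\gamma_i^l)^T$ is the identity for $k=l$ and zero otherwise. Applying \eqref{G} to two values of $i$ gives
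\begin{equation}\label{circuit}
\sum_k\xi_k\,\alpha_k^2\otimes\gamma_k^3=0\quad\Longrightarrow\quad\text{the $\xi_k$ are all equal.}
\end{equation}

Add to $Q$ an element $0$ with $U_0=W$ and $\rho_0=\dim W$, incident with all points of $Q$, and put $Q_0=Q\cup\{0\}$. For each $q\in Q_0$ take bases as in Lemma \ref{gadget} with $\rho=\rho_q$, indexed by a set $I_q$. Let $I$ be the disjoint union of the $I_q$, so that $|I|\le8s$.

Let $f_q$ denote the standard basis of $\R^{Q_0}$. We choose a set $J$, and for each $j\in J$ a point $p(j)\in Q$ and a vector $\mu_j\in\R^{Q_0}$. There are two kinds of elements.
\begin{itemize}
\item For each $q\in Q_0$ there is one $j$ with $\mu_j=f_q$ and $p(j)\sim q$.
\item For each point $p\in Q$ there is at least one $j$ with $p(j)=p$ and $\mu_j=k_jf_0+\sum_{q\in Q,\,p\sim q}f_q$. The $k_j$ are distinct positive integers.
\end{itemize}
At most $2s$ elements are needed, so we can arrange that $|I|+|J|=r$. The $\mu_j$ are pairwise nonparallel. The coordinate $\mu_j[q]$ vanishes unless $p(j)\sim q$. Moreover,
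\begin{equation}\label{scalar}
\text{a linear map that has every $\mu_j$ as an eigenvector is scalar.}
\end{equation}
Indeed, the first kind makes it diagonal, and the second kind equates each diagonal entry with the one at $0$.

Put $\cA_q=\R^3$ and $\cC_q=\R^{\rho_q+3}$ for $q\in Q_0$, and define
\[
\cA=\R^J\oplus\bigoplus_q\cA_q,\qquad\cB=\cB'\oplus\R^I,\qquad\cC=\cC'\oplus\R^J,
\]
where $\cB'=\R^{Q_0}$ and $\cC'=W\oplus\bigoplus_q\cC_q$. Write $e_j$, $g_i$ and $h_j$ for the standard bases of $\R^J\subset\cA$, $\R^I\subset\cB$ and $\R^J\subset\cC$. Each of $\cA,\cB,\cC$ has dimension at most $r$. By Lemma \ref{formats}, we may work in $\cA\otimes\cB\otimes\cC$.

For configurations $U$ near the given realization $U^0$, choose smoothly matrices $Y_q$ whose columns form bases of the $U_q$. Let $w_j$ be the basis vector of $U_{p(j)}$, and let $\mathrm{pr}_q$ be the orthogonal projection onto $U_q$. Define $\Theta_q\in\R^{J\times\rho_q}$ by
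\[
\Theta_qY_q^T=N_q:=\sum_{j\in J}\mu_j[q]\,e_j\otimes\mathrm{pr}_q(w_j).
\]
For $i\in I_q$ put
\[
a_i=\Theta_q\alpha_i^1+\alpha_i^2\in\R^J\oplus\cA_q,\qquad c_i=Y_q\gamma_i^1+\gamma_i^3\in W\oplus\cC_q .
\]
By duality, $\sum_{i\in I_q}a_i\otimes c_i=N_q$. The tuple of the configuration is
\[
\iota(U)=\bigl((e_j\otimes\mu_j\otimes h_j)_{j\in J},\ (a_i\otimes g_i\otimes c_i)_{i\in I}\bigr).
\]
At its summands we have the tangent vectors
\begin{equation}\label{kernelvector}
e_j\otimes\mu_j\otimes w_j\quad(j\in J),\qquad -a_i\otimes f_q\otimes c_i\quad(i\in I_q).
\end{equation}
Their norms are bounded away from zero, and their sum is $\sum_{j,q}\mu_j[q]\,e_j\otimes f_q\otimes(w_j-\mathrm{pr}_q(w_j))$. Therefore
\begin{equation}\label{forward}
\varsigma(\iota(U))=O(\phi(U)).
\end{equation}
Let $\p_0=\iota(U^0)$. From now on, $a_i,c_i,w_j,Y_q,N_q$ denote the values at $U^0$. In particular, $N_q=\sum_j\mu_j[q]\,e_j\otimes w_j$.

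\subsection{Two rigidity lemmata}

\begin{lemma}\label{corank}
The kernel of $T_{\p_0}$ is spanned by \eqref{kernelvector}.
\end{lemma}
\begin{proof}
Write the components of a kernel vector as
\[
e_j\otimes\mu_j\otimes x_j+E_j\otimes h_j\quad(j\in J),\qquad a_i\otimes y_i\otimes c_i+g_i\otimes_2F_i\quad(i\in I).
\]
Here $E_j\in\cA\otimes\mu_j+e_j\otimes\cB$ and $F_i\in\cA\otimes c_i+a_i\otimes\cC$, and $\otimes_2$ inserts $g_i$ as the second factor. We may assume that the coordinates $x_j[h_j]$ and $y_i[g_i]$ vanish. We examine the four blocks of the sum with respect to $\cB=\cB'\oplus\R^I$ and $\cC=\cC'\oplus\R^J$.

\emph{The block $\cA\otimes g_i\otimes h_j$.} Only $E_j$ and $F_i$ contribute, with a multiple of $e_j$ and a multiple of $a_i$, respectively. These two vectors are independent because $\alpha_i^2\ne0$. Hence $E_j\in\cA\otimes\cB'$ and $F_i\in\cA\otimes\cC'$ for all $i$ and $j$.

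\emph{The block $\cA\otimes\cB'\otimes h_j$.} It reads $E_j+\sum_{k\in J\setminus\{j\}}x_k[h_j]\,e_k\otimes\mu_k=0$. Reduce the first factor modulo $e_j$ and the second modulo $\mu_j$. Since the $e_k$ are independent and the $\mu_k$ are pairwise nonparallel, all $x_k[h_j]$ vanish. Thus $E_j=0$ and $x_j\in\cC'$ for all $j$.

\emph{The block $\cA\otimes g_i\otimes\cC'$.} With $\xi_k=y_k[g_i]$, it reads $F_i+\sum_{k\in I\setminus\{i\}}\xi_k\,a_k\otimes c_k=0$. Project to $\cA_q\otimes\cC_q$. Use \eqref{G} if $i\in I_q$. Otherwise $F_i$ projects to zero, and we use \eqref{circuit}. In both cases $\xi_k$ has a constant value $\eta_q$ on $I_q\setminus\{i\}$. It follows that
\[
\sum_q\eta_qN_q\in\cA\otimes c_i+a_i\otimes\cC .
\]
The left side lies in $\R^J\otimes W$, while $a_i\notin\R^J$ and $c_i\notin W$. So it is zero. Its row $j$ with $\mu_j=f_q$ is $\eta_qw_j$, whence $\eta_q=0$. Thus $F_i=0$ and $y_i\in\cB'$ for all $i$.

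\emph{The block $\cA\otimes\cB'\otimes\cC'$.} What remains is $\sum_je_j\otimes\mu_j\otimes x_j+\sum_ia_i\otimes y_i\otimes c_i=0$. Projecting to $\cA_q\otimes\cB'\otimes\cC_q$ and using \eqref{circuit}, we see that $y_i$ is constant on $I_q$. Write this value as $-\Lambda f_q$ for a linear map $\Lambda$ of $\cB'$. The slice at $e_j$ then gives $\mu_j\otimes x_j=\Lambda\mu_j\otimes w_j$. By \eqref{scalar}, $\Lambda$ is multiplication by a scalar $\eta$, and then $x_j=\eta w_j$.
\end{proof}

The second lemma shows that the terms indexed by $I_q$ keep a common second factor under perturbation.

\begin{lemma}\label{parallel}
For $q\in Q_0$ and $i\in I_q$, let $x_i\in\bigoplus_{q'}\cA_{q'}$, $y_i\in\cB'$ and $z_i\in\cC'$ be sufficiently close to $\alpha_i^2\in\cA_q$, $f_q$ and $c_i$. If $\sum_{i\in I}x_i\otimes y_i\otimes z_i=0$, then for every $q$ the vectors $y_i$, $i\in I_q$, are parallel.
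\end{lemma}
\begin{proof}
Choose $i_q\in I_q$, and choose $I_q^*\subset I_q$ such that the $\alpha_i^2$, $i\in I_q^*$, form a basis of $\cA_q$. After applying linear maps close to the identity in the first two factors, we may assume that $y_{i_q}=f_q$ and that $x_i=\alpha_i^2$ for $i\in I_q^*$, for all $q$. Let $\delta$ be the size of the remaining perturbation. Write $x_i[q]$ for the component of $x_i$ in $\cA_q$. Let $\epsilon$ be the maximum of $\|x_i[q]\|$ and $|y_i[q]|$ over all $q$ and all $i\notin I_q$. Then $\epsilon=O(\delta)$, and it suffices to prove that $\epsilon=0$.

For $q\ne q'$, the component of the identity in $\cA_q\otimes f_{q'}\otimes\cC'$ gives
\begin{equation}\label{linearized}
\sum_{i\in I_q\setminus\{i_q\}}y_i[q']\,\alpha_i^2\otimes c_i+\sum_{i\in I_{q'}\setminus I_{q'}^*}x_i[q]\otimes c_i=O(\delta\epsilon).
\end{equation}
The left side is a fixed linear function of the displayed $y_i[q']$ and $x_i[q]$. We claim that it is injective. Suppose that it vanishes. Projecting to $\cA_q\otimes\cC_q$ removes the second sum. Then \eqref{circuit} shows that the $y_i[q']$ vanish, as the coefficient at $i_q$ is zero. Next, $Y_{q'}$ is injective, so a relation $\sum_{i\in I_{q'}}\xi_ic_i=0$ means that $\sum_i\xi_i\gamma_i=(0,v,0)$ for some $v\in\R^3$. By duality, $\xi_i=\langle\alpha_i^2,v\rangle$. If $\xi$ vanishes on $I_{q'}^*$, then $v=0$. So the $x_i[q]$ vanish too, which proves the claim.

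Applying the claim to \eqref{linearized} for all pairs $q\ne q'$ yields $\epsilon=O(\delta\epsilon)$. For small $\delta$ this forces $\epsilon=0$.
\end{proof}

\subsection{Proof of Proposition \ref{tensors}}
In view of \eqref{forward}, it remains to construct $\varpi$. Write a tuple $\p$ near $\p_0$ as
\[
\p=\bigl((\tilde e_j\otimes\tilde\mu_j\otimes\tilde h_j)_{j\in J},\ (\tilde a_i\otimes\tilde g_i\otimes\tilde c_i)_{i\in I}\bigr),
\]
with smooth representatives close to those of $\p_0$. We normalize $\tilde c_i$ by fixing one nonzero coordinate of its $\cC_q$-component at the value it has in $\gamma_i^3$. On the image of $\iota$, this gives the representatives used in the construction. Define
\[
\tilde Y_q=\sum_{i\in I_q}\tilde c_i(\alpha_i^1)^T,\qquad\tilde\Gamma_q=\sum_{i\in I_q}\tilde c_i(\alpha_i^3)^T .
\]
At $\iota(U)$, duality shows that the columns of $\tilde Y_q$ are a basis of $U_q$ and that those of $\tilde\Gamma_q$ are the standard basis of $\cC_q$. Let $\pi:\cC\to W$ be the projection along the span of all $\tilde h_j$ and the columns of all $\tilde\Gamma_q$. Put
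\[
\varpi(\p)=(\tilde U_q)_{q\in Q},\qquad \tilde U_q=\operatorname{im}(\pi\tilde Y_q).
\]
This map is smooth near $\p_0$, and $\varpi\circ\iota=\mathrm{id}$.

Let $\p$ be ill-posed and close to $\p_0$. We must show that $\varpi(\p)$ is a realization. By Lemma \ref{corank} and compactness of the unit sphere, $T_\p$ has a kernel vector close to \eqref{kernelvector}. Let $\pi_\cB:\cB\to\cB'$ and $\pi_\cC:\cC\to\cC'$ be the projections along the spans of the $\tilde g_i$ and of the $\tilde h_j$. Applying $\mathrm{id}\otimes\pi_\cB\otimes\pi_\cC$ removes every part of a tangent vector that has $\tilde g_i$ or $\tilde h_j$ as a factor. We are left with an exact identity
\begin{equation}\label{identity}
\sum_{j\in J}\tilde e_j\otimes\pi_\cB\tilde\mu_j\otimes\tilde w_j=\sum_{i\in I}\tilde a_i\otimes y_i\otimes z_i,\qquad z_i=\pi_\cC\tilde c_i,
\end{equation}
in which $\tilde w_j$ is close to $w_j$, and $y_i$ is close to $f_q$ for $i\in I_q$.

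Let $x_i$ be the projection of $\tilde a_i$ to $\bigoplus_q\cA_q$ along the span of the $\tilde e_j$. Then $\sum_ix_i\otimes y_i\otimes z_i=0$, so Lemma \ref{parallel} applies. For each $q$ there is consequently a linear form $\ell_q$ on $\cB'$, close to the $q$th coordinate, that vanishes on all $y_i$ with $i\notin I_q$. Contracting both identities with it gives
\begin{equation}\label{slice}
\sum_{j\in J}\ell_q(\pi_\cB\tilde\mu_j)\,\tilde e_j\otimes\tilde w_j=\sum_{i\in I_q}\ell_q(y_i)\,\tilde a_i\otimes z_i,\qquad\sum_{i\in I_q}\ell_q(y_i)\,x_i\otimes z_i=0 .
\end{equation}
Let $\mathcal L_q$ be the span of the $z_i$, $i\in I_q$. The vectors $\ell_q(y_i)x_i$ are close to the $\alpha_i^2$, so they span at least three dimensions. The second equation in \eqref{slice} thus provides three independent relations among the $z_i$, and $\dim\mathcal L_q\le2\rho_q+3$. The $2\rho_q+3$ columns of $\pi_\cC\tilde Y_q$ and $\pi_\cC\tilde\Gamma_q$ lie in $\mathcal L_q$ and are independent, so they span it. Since $\pi\pi_\cC=\pi$, we conclude that $\pi(\mathcal L_q)=\tilde U_q$.

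The $\tilde e_j$ are independent, so the first equation in \eqref{slice} shows that $\tilde w_j\in\mathcal L_q$ whenever $\mu_j[q]\ne0$. Given a point $p$, take an element $j$ of the second kind with $p(j)=p$. The vector $\pi\tilde w_j$ is close to $w_j$, hence nonzero, and it lies in $\tilde U_q$ for every $q$ with $p\sim q$. As $p\sim p$, it spans $\tilde U_p$. Therefore $\tilde U_p\subset\tilde U_q$ whenever $p\sim q$. This proves Proposition \ref{tensors}, and with it Theorem \ref{simulation}. \qed

\section{Conclusions}\label{sec:concl}

When three dimensions are at least $r\ge2$, the inequality \eqref{cnt} has no local converse at some ill-posed tuples. For fixed order, the optimal power of the inverse distance that bounds the condition number is $2^{\Theta(r^2)}$. An upper bound on the average condition number therefore cannot rest on a converse that is valid near all of $\Sigma$. Ours is a worst-case result, and it does not decide whether that average is finite.

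The construction gives each summand a private coordinate, so it needs dimensions comparable to $r$. For $n\times n\times n$ tensors with $r$ much larger than $n$, the inequality \eqref{loj} gives $\lambda\le2^{O(rn)}$. We do not know whether this bound is attained.

\appendix
\section{Proof of Lemma \ref{gadget}}

Pairs of dual bases are the columns of $G$ and $G^{-T}$ for $G\in\mathrm{GL}_N(\R)$. Fix $i$. By duality, equal coefficients always satisfy the left side of \eqref{G}. So \eqref{G} says that a certain family of vectors has the largest rank it can have. Together with $\alpha_i^2\neq0$ and $\gamma_i^3\ne0$, this is a Zariski open condition on $G$. Permuting the columns of $G$ permutes these $N$ conditions, and finitely many nonempty Zariski open subsets of $\mathrm{GL}_N(\R)$ have a common point. It is thus enough to find one $G$ that works for $i=N$.

Consider the following $N-1=2(\rho+2)+1$ pairs of vectors in $\R^2\times\R^{\rho+2}$: all pairs $(e_k,e_l)$ of standard basis vectors, and the pair $(\mathbf1,-\mathbf1)$. The linear relations among their tensor products are exactly those with equal coefficients. Let $A\in\R^{2\times(N-1)}$ and $B\in\R^{(\rho+2)\times(N-1)}$ have these vectors as columns. Both have full row rank, and $AB^T=0$. Since $\dim\ker B=\rho+3>2=\dim(\ker A)^\perp$, there are $x\in\ker B$ and $y\in\ker A$ with $\langle x,y\rangle=-1$. The matrices
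\[
\hat A=\begin{bmatrix}A&0\\x^T&1\end{bmatrix},\qquad\hat B=\begin{bmatrix}B&0\\y^T&1\end{bmatrix}
\]
have full row ranks $3$ and $\rho+3$, and $\hat A\hat B^T=0$.

Choose $G$ as follows. Its three middle rows are those of $\hat A$. Its first $\rho$ rows complete them to a basis of $\ker\hat B$, which has dimension $\rho+3$. Its last $\rho+3$ rows form a left inverse of $\hat B^T$. Then $G$ is invertible, and the last $\rho+3$ rows of $G^{-T}$ are those of $\hat B$. Hence $\alpha_k^2$ and $\gamma_k^3$ are the $k$th columns of $\hat A$ and $\hat B$. For $k=N$ they are the last standard basis vectors. Reducing the other columns modulo these two vectors returns the pairs we started from, so \eqref{G} holds for $i=N$. \qed

\end{document}
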